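\documentclass[10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Edet}{E_\mathrm{det}}
\newcommand{\Esp}{E_\mathrm{sp}}
\newcommand{\ESh}{E_\mathrm{Sh}}
\newcommand{\EA}{E_\mathrm{AWGN}}
\newcommand{\Rcrit}{R_\mathrm{crit}}
\newcommand{\qc}{q_\mathrm{c}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

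\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Dirty-Paper Error Exponents Without Dither:\\
A Threshold at 0 dB for Worst-Case Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a shared dither, modulo-lattice transmission attains the error exponent of the additive white Gaussian noise (AWGN) channel above the critical rate, in the presence of any interference known to the transmitter. We ask whether this remains true without dither, that is, for deterministic codes under a per-codeword power constraint and worst-case interference. The answer changes at 0 dB. If $\SNR\le1$, the best exponent of such codes is strictly smaller than that of the AWGN channel at every rate below capacity. If $\SNR>1$, the two agree near capacity. Above the critical rate, there is a loss below half a bit per dimension and none from $0.585$ bit onward. At every SNR the exponent tends to $\SNR/8$ at zero rate, and in the low-SNR limit it is $(C-R)^2/(4C)$ at all rates. For infinite bandwidth, with a finite interference power limit no smaller than the signal power, we also find the exact exponent for every rate of shared randomness.
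\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} 1959 Shannon determined the error exponent of the additive white Gaussian noise (AWGN) channel between its critical rate and its capacity \cite{Shannon}. In 1983 Costa showed that Gaussian interference known to the transmitter leaves the capacity unchanged \cite{Costa}. Erez, Shamai and Zamir extended this to arbitrary interference sequences \cite{ESZ}. They used the modulo-lattice (mod-$\Lambda$) transformation \cite{EZ}, in which the transmitter and receiver share a random dither.

Later work found that dirty and clean paper also agree on finer scales. Liu, Moulin and Koetter proved that the mod-$\Lambda$ channel attains the AWGN random coding exponent when its scaling is adapted to the rate \cite{LMK}. Swannack, Erez and Wornell explained this scaling by means of a sphere tangent to Shannon's cone \cite{SEW}. For random interference, Scarlett showed that the dispersion is unchanged \cite{Scarlett}, and Tamir and Merhav derived expurgated bounds \cite{TM}.

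It is natural to regard the dither as a device of the proof. On the clean channel, Forney pointed out that it should be dispensable \cite{Forney}, and di Pietro, Z\'emor and Boutros achieved capacity with undithered Voronoi codes for $\SNR>1$ \cite{DZB}. Campello, Dadush and Ling showed that lattice Gaussian coding does need a shift at very low SNR \cite{CDL}. These results concern particular families of codes. For finite-alphabet channels with an arbitrary state sequence known to the sender, Ahlswede showed that deterministic codes reach the randomized capacity whenever their capacity is positive \cite{Ahlswede}. Error exponents with limited shared randomness were studied in \cite{Ericson,HT}, for states unknown to the sender.

Here we study the best exponent $\Edet(R)$ of \emph{all} deterministic codes that obey a per-codeword power constraint and must work for every interference sequence. Our main result, Theorem~\ref{thm:threshold}, is that $\Edet$ equals the AWGN exponent at some rate below capacity if and only if $\SNR>1$. At 0 dB and below, no encoder or decoder can make up for the missing dither. Above the critical rate we locate the transition to within $0.085$ bit at every SNR. There is a loss below $1/2$ bit (Theorem~\ref{thm:loss}) and none from $\log_2(3/2)$ bit onward (Theorem~\ref{thm:ach}).

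The reason is geometric. We show that a code attaining the sphere-packing exponent must have a decoding region that fills a tangent sphere of \cite{SEW}, in the sense of Gaussian measure. When the half angle of Shannon's cone exceeds $45^\circ$, this sphere is so large that interference placed inside it leaves too little room for the other messages. The same comparison of lengths underlies the restriction $\SNR>1$ for the ensemble of \cite{DZB}. In our setting it obstructs every code.

A second contribution is the exact size of the loss in the wideband limit. As $\SNR\to0$, the exponent is asymptotic to $(C-R)^2/(4C)$ at all rates (Theorem~\ref{thm:wide}). This is the exponent of Feinstein's threshold decoder \cite{Feinstein}, which is suboptimal on the clean channel. To attain it for every interference we let a tournament decide among the codewords that pass the threshold. With infinite bandwidth, and a finite interference power limit at least as large as the signal power, the same idea gives the exact exponent for every amount of dither (Theorem~\ref{thm:key}).

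\section{The Dirty-Paper Channel: Codes and Error Exponents}
\label{sec:prelim}

Logarithms are natural, and we write $\gamma=\SNR$ and $[t]_+=\max\{t,0\}$. The symbol $\bg$ denotes a centered Gaussian vector in $\RR^n$ with covariance $I/n$, independent of everything else. We write $\cN(\mu,v)$ for the law of $\mu+\sqrt v\,\bg$. After scaling the signal energy to one, the channel is
\begin{equation}\label{eq:channel}
\by=\bs+\bx+\bz,\qquad \|\bx\|\le1,\qquad \bz\sim\cN(\bzero,1/\gamma).
\end{equation}
The interference $\bs\in\RR^n$ is known in advance to the transmitter only.

A deterministic $(n,R)$ code has $M=\lceil e^{nR}\rceil$ messages, Borel maps $\bx_m(\cdot)$ from $\RR^n$ to the unit ball, and disjoint Borel decoding regions $\cD_m$. Its error probability is
\begin{equation*}
P_\mathrm{e}=\sup_{\bs}\frac1M\sum_m\pr\bigl(\bs+\bx_m(\bs)+\bz\notin\cD_m\bigr).
\end{equation*}
We let
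\begin{equation*}
\Edet(R)=\limsup_{n\to\infty}-\frac1n\log\inf P_\mathrm{e},
\end{equation*}
where the infimum is over all such codes. The interference may thus depend on the code, but not on the message. Our lower bounds on $\Edet$ also hold for the maximal error over messages, and for all large $n$.

Let $\EA(R)$ be the true error exponent without interference, and let $C=\frac12\log(1+\gamma)$. The choice $\bs=\bzero$ shows that $\Edet\le\EA$.

For a unit vector $\bx$, the divergence of $\cN(a\bx,b^2)$ from $\cN(\bx,1/\gamma)$ is $n\Delta(a,b)$, where
\begin{equation*}
\Delta(a,b)=\tfrac12\gamma(1-a)^2+\tfrac12\bigl(\gamma b^2-1-\log(\gamma b^2)\bigr).
\end{equation*}
Let $0<R<C$. Shannon's cone has half angle $\theta$ with $\sin\theta=e^{-R}$, and we put $q=\cos^2\theta=1-e^{-2R}$. The sphere-packing exponent $\Esp(R)$ is the minimum of $\Delta$ on the ray $b=a\tan\theta$, $a>0$; see \cite[Sec.~III]{SEW}. Let $\lambda>0$ be the unique solution of
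\begin{equation}\label{eq:lambda}
\gamma=\frac{q(1+\lambda)^2}{(1-q)(1+\lambda q)}.
\end{equation}
Differentiation shows that the minimizer $(a_0,b_0)$ and the minimum satisfy
\begin{equation}\label{eq:esp}
a_0=\frac{1+\lambda q}{1+\lambda},\qquad \gamma b_0^2=1+\lambda q,\qquad
\Esp(R)=\frac{\lambda q(1+\lambda)}{2(1+\lambda q)}-\frac12\log(1+\lambda q).
\end{equation}

Define $\qc\in(0,1)$ by $\gamma=4\qc/(1-\qc^2)$, and put $\Rcrit=-\frac12\log(1-\qc)$ and $R_x=-\frac12\log(1-\qc^2)$. Then $\lambda\le1$ exactly when $R\ge\Rcrit$.

\begin{prop}[\cite{Shannon,Gallager}]\label{prop:shannon}
For $0<R<C$ we have $\EA(R)\ge\ESh(R)$, with equality for $R\ge\Rcrit$, where
\begin{equation*}
\ESh(R)=\begin{cases}
\gamma(1-\sqrt q)/4,& R\le R_x,\\
\qc/(1+\qc)+R_x-R,& R_x\le R\le\Rcrit,\\
\Esp(R),& R\ge\Rcrit.
\end{cases}
\end{equation*}
\end{prop}

With any $a,b>0$ we associate the three lengths
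\begin{equation}\label{eq:lengths}
\rho=\sqrt{a^2+b^2},\qquad L=\rho^2/a,\qquad r=\rho b/a.
\end{equation}
At $(a_0,b_0)$ they describe the tangent sphere of \cite{SEW}. Its center lies on the axis of the cone at distance $L$ from the apex, its radius is $r=Le^{-R}$, and it touches the cone at distance $\rho$ from the apex. The optimal mod-$\Lambda$ scaling is $1/L$, and
\begin{equation}\label{eq:L}
L=1+\frac{1-q}{q(1+\lambda)}.
\end{equation}
Since $r/\rho=\tan\theta$, we have $r>\rho$ exactly when $R<\frac12\log2$.

\section{Geometric Derivation of the Loss Below Half a Bit}
\label{sec:converse}

Fix $0<R<\min\{C,\frac12\log2\}$ and write $E=\Esp(R)>0$. Throughout this section we suppose that, along a sequence of block lengths, there are codes with
\begin{equation}\label{eq:suppose}
P_\mathrm{e}\le e^{-nE+o(n)},
\end{equation}
and we derive a contradiction. We use two known results. Here $\mmse(V|Y)=\E\|V-\E[V|Y]\|^2$.

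\begin{prop}[\cite{GSV}]\label{prop:immse}
If $\E\|V\|^2<\infty$ and $Y_\tau=V+\bg/\sqrt\tau$, then $\frac{d}{d\tau}I(V;Y_\tau)=\frac n2\mmse(V|Y_\tau)$.
\end{prop}

\begin{prop}[\cite{Maurey}]\label{prop:conc}
If $S\sim\cN(\mu,v)$, then for every Borel set $\cA$ and every $\delta>0$,
\begin{equation*}
\pr(S\in\cA)\,\pr\bigl(\operatorname{dist}(S,\cA)\ge\delta\bigr)\le e^{-n\delta^2/(4v)}.
\end{equation*}
\end{prop}

We also use the data processing inequality in the form
\begin{equation}\label{eq:dpi}
P(\cF)\log\frac1{P'(\cF)}\le D(P\|P')+\log2.
\end{equation}

\subsection{Tilted Channels}

The $(a,b)$-channel is the channel $\by=\bs+a\bx+b\bg$. A code with exponent $E$ continues to work on it whenever $\Delta(a,b)<E$, that is, inside the smallest valid region of \cite{SEW}.

\begin{lemma}\label{lem:tilt}
If $\Delta(a,b)<E$, there is a $\delta>0$ such that for all $n$, $\bs$, $\|\bx\|\le1$, $\|\bw\|\le\delta$ and Borel sets $\cF$,
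\begin{equation*}
\pr(\bs+\bx+\bz\in\cF)\le e^{-n(E-\delta)}\quad\Longrightarrow\quad
\pr(\bs+a\bx+\bw+b\bg\in\cF)\le e^{-n\delta}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Call the two laws $P$ and $\tilde P$. For $p>1$, H\"older's inequality gives $\tilde P(\cF)\le[P(\cF)e^{D_p}]^{(p-1)/p}$, where $D_p$ is the R\'enyi divergence of order $p$ of $\tilde P$ from $P$. For these Gaussian laws $D_p/n$ does not depend on $n$ and increases with the distance between the means, which is at most $|1-a|+\|\bw\|$. The resulting bound on $D_p/n$ tends to $\Delta(a,b)$ as $p\to1$ and $\|\bw\|\to0$. Choose $p$ near $1$ and then $\delta$ small.
\end{IEEEproof}

By \eqref{eq:suppose} and Markov's inequality, the fraction of messages with error probability above $e^{-n(E-\delta)}$ tends to zero uniformly in $\bs$. Hence the worst-case error probability of our codes vanishes on every fixed $(a,b)$-channel with $\Delta(a,b)<E$.

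The function $\Delta$ is convex with minimum zero, so such pairs exist arbitrarily near $(a_0,b_0)$. We may therefore let $(a,b)=(a_n,b_n)$ tend to $(a_0,b_0)$ so slowly that the worst-case error probability on the $(a,b)$-channel still tends to zero. For the rest of the section $a,b,\rho,L,r$ denote these convergent sequences. Since $\log(\rho/b)\to R$, the codes approach the capacity of the $(a,b)$-channel.

\subsection{Locating the Center of the Tangent Sphere}

Let $m$ be a uniform message, let $S\sim\cN(\bzero,n)$ be independent of it, and put
\begin{equation*}
X=\bx_m(S),\qquad V=S+aX,\qquad Y=V+b\bg,\qquad U=S+LX.
\end{equation*}
The point $U$ is the center of the tangent sphere for the cone with apex $S$ and axis $X$. In mod-$\Lambda$ transmission it is the point that the receiver decodes. The next lemma shows that the receiver can estimate it for our codes too. The use of Proposition~\ref{prop:immse} to constrain good codes follows a familiar pattern; see, e.g., \cite{BSPS}.

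\begin{lemma}\label{lem:center}
With $\hat U(Y,m)=\E[U|Y,m]$,
\begin{align}
\E\,D\bigl(P_{S|Y,m}\,\big\|\,\cN(Y,\rho^2)\bigr)&=o(n),\label{eq:post}\\
\E\|U-\hat U(Y,m)\|^2&=o(1).\label{eq:center}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $Y_\tau=V+\bg/\sqrt\tau$, $\rho_\tau^2=a^2+1/\tau$, $I_\tau=I(m;Y_\tau)/n$ and $C_\tau=\frac12\log(1+a^2\tau)$. The differential entropies satisfy
\begin{equation*}
h(S|Y_\tau,m)=h(S)+h(\bg/\sqrt\tau)-h(Y_\tau)+nI_\tau.
\end{equation*}
Since $\E\|Y_\tau-S\|^2\le\rho_\tau^2$, the Gaussian entropy bound gives $h(Y_\tau)\le h(S)+n\log(1+\rho_\tau/\sqrt n)$. Therefore
\begin{equation}\label{eq:gap}
0\le\frac1n\E\,D\bigl(P_{S|Y_\tau,m}\,\big\|\,\cN(Y_\tau,\rho_\tau^2)\bigr)
\le\frac{h(\rho_\tau\bg)-h(S|Y_\tau,m)}n\le C_\tau-I_\tau+\frac{\rho_\tau}{\sqrt n}.
\end{equation}
At $\tau_0=1/b^2$, Fano's inequality gives $I_{\tau_0}\ge R-o(1)=C_{\tau_0}-o(1)$. This proves \eqref{eq:post}.

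For a fixed small $\eta>0$, applying \eqref{eq:gap} at $\tau_0-\eta$ yields
\begin{equation*}
I_{\tau_0}-I_{\tau_0-\eta}\ge C_{\tau_0}-C_{\tau_0-\eta}-o(1).
\end{equation*}
Now $nI_\tau=I(V;Y_\tau)-I(V;Y_\tau|m)$. By Proposition~\ref{prop:immse}, for $\tau\le\tau_0$,
\begin{equation*}
2\frac{dI_\tau}{d\tau}=\mmse(V|Y_\tau)-\mmse(V|Y_\tau,m)\le\frac1\tau-\mmse(V|Y,m).
\end{equation*}
Combining the last two displays, and letting $n\to\infty$ and then $\eta\to0$, we get $\mmse(V|Y,m)\le b^2-a^2b^2/\rho^2+o(1)$. As $\E\|V-Y\|^2=b^2$, this says that
\begin{equation*}
\E\bigl\|\E[V-Y|Y,m]\bigr\|^2\ge a^2b^2/\rho^2-o(1).
\end{equation*}

A law with mean $\mu$ has divergence at least $n\|\mu-\by\|^2/(2\rho^2)$ from $\cN(\by,\rho^2)$. So \eqref{eq:post} gives $\E\|\E[S-Y|Y,m]\|^2=o(1)$. From the identity
\begin{equation*}
a^2(U-Y)=\rho^2(V-Y)-b^2(S-Y)
\end{equation*}
we conclude that $\E\|\hat U-Y\|^2\ge\rho^2b^2/a^2-o(1)=r^2-o(1)$. On the other hand, $\E\|U-Y\|^2\le(L-a)^2+b^2=r^2$. The difference of these two quantities is $\E\|U-\hat U\|^2$, which proves \eqref{eq:center}.
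\end{IEEEproof}

\subsection{Filling the Sphere}

We next show that a single center serves a large set of interference vectors. Given $m$, form the Markov chain $Y_0,S_1,Y_1,\dots,S_k$, where $k$ is a constant chosen below. Draw $Y_0$ from $P_{Y|m}$, and then draw alternately from $P_{S|Y,m}$ and $P_{Y|S,m}$. Together with $m$, each adjacent pair has the law of $(S,Y,m)$.

Put $\bc=\hat U(Y_0,m)$ and $U_i=S_i+L\bx_m(S_i)$. By \eqref{eq:center} and the triangle inequality,
\begin{equation}\label{eq:drift}
\E\|U_i-\bc\|^2=o(1),\qquad 1\le i\le k.
\end{equation}

Compare this chain with the Gaussian chain that starts from the same $(m,Y_0)$ and has transitions
\begin{equation*}
S_{i+1}\sim\cN(Y_i,\rho^2),\qquad Y_i\sim\cN\Bigl(S_i+\frac aL(\bc-S_i),\,b^2\Bigr).
\end{equation*}
By the chain rule, the divergence of the first chain from the second is $o(n)$. Indeed, each transition of the first kind contributes the quantity in \eqref{eq:post}, and each of the second kind contributes $na^2\E\|U_i-\bc\|^2/(2b^2L^2)$.

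In the Gaussian chain, the law of $S_k$ given $(m,Y_0)$ is $\cN(\mu_k,v_k)$ for some $\mu_k=\mu_k(m,Y_0)$. Since $1-a/L=b^2/\rho^2$,
\begin{equation*}
v_1=\rho^2,\qquad v_{i+1}=(b/\rho)^4v_i+b^2+\rho^2.
\end{equation*}
Thus $v_k\to L^2$ as $k\to\infty$.

Here we use the assumption $R<\frac12\log2$. For a second pair $(a',b')$, consider
\begin{equation*}
v'=(1-a'/L)^2v_k+b'^2.
\end{equation*}
As $n\to\infty$, $k\to\infty$ and $(a',b')\to(a_0,b_0)$, this tends to the limiting value of $r^2$, which exceeds that of $\rho^2$. We may therefore fix $k$ and $(a',b')$ so that, for all large $n$,
\begin{equation}\label{eq:choice}
\Delta(a',b')<E,\qquad 0<a'<L,\qquad v'>\rho^2.
\end{equation}

Let $\delta$ be given by Lemma~\ref{lem:tilt} for $(a',b')$, and define
\begin{equation*}
\cA=\bigl\{\bs:\ \pr(\bs+\bx_m(\bs)+\bz\notin\cD_m)\le e^{-n(E-\delta)},\ \ \|\bs+L\bx_m(\bs)-\bc\|\le\delta\bigr\}.
\end{equation*}
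In the original chain $\pr(S_k\in\cA)\to1$, by \eqref{eq:suppose} and \eqref{eq:drift}. By Markov's inequality we can fix a value of $(m,Y_0)$ for which $S_k\in\cA$ has conditional probability at least $1/2$ and the conditional divergence between the chains is $o(n)$. Call this message $m_0$. For $S^*\sim\cN(\mu_k,v_k)$, inequality \eqref{eq:dpi} gives $\pr(S^*\in\cA)\ge e^{-o(n)}$. By Proposition~\ref{prop:conc}, $S^*$ is within $\delta$ of some $\bs\in\cA$, except with exponentially small probability.

When it is, we have
\begin{equation*}
S^*+\frac{a'}L(\bc-S^*)=\bs+a'\bx_{m_0}(\bs)+\bw,
\end{equation*}
where
\begin{equation*}
\bw=\Bigl(1-\frac{a'}L\Bigr)(S^*-\bs)+\frac{a'}L\bigl(\bc-\bs-L\bx_{m_0}(\bs)\bigr)
\end{equation*}
has norm at most $\delta$. Lemma~\ref{lem:tilt} now shows that $Y^*=S^*+(a'/L)(\bc-S^*)+b'\bg$ satisfies
\begin{equation}\label{eq:filled}
\pr(Y^*\notin\cD_{m_0})\le e^{-n\zeta}
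\end{equation}
for some fixed $\zeta>0$ and all large $n$. The law of $Y^*$ is $\cN(\mu',v')$ for some $\mu'$. This is the sense in which $\cD_{m_0}$ fills the tangent sphere.

\subsection{Placing the Interference Inside the Sphere}

Since $v'>\rho^2$, the law $\cN(\mu',v')$ is a mixture of laws $\cN(\bs,\rho^2)$. By \eqref{eq:filled}, there is an $\bs^*$ for which $P^*=\cN(\bs^*,\rho^2)$ satisfies
\begin{equation}\label{eq:noroom}
\sum_{m\ne m_0}P^*(\cD_m)\le e^{-n\zeta}.
\end{equation}

Now use the code on the $(a,b)$-channel with interference $\bs^*$. For all but a vanishing fraction of the messages, the output lies in $\cD_m$ with probability $1-o(1)$. Moreover,
\begin{equation*}
D\bigl(\cN(\bs^*+a\bx_m(\bs^*),b^2)\,\big\|\,P^*\bigr)\le n\log(\rho/b)=nR+o(n).
\end{equation*}
By \eqref{eq:dpi}, each of these messages has $P^*(\cD_m)\ge e^{-nR-o(n)}$. The sum in \eqref{eq:noroom} is then at least $e^{-o(n)}$, a contradiction. So \eqref{eq:suppose} is impossible, and we have proved the following.

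\begin{theorem}\label{thm:loss}
For every SNR and every $0<R<\min\{C,\frac12\log2\}$,
\begin{equation*}
\Edet(R)<\Esp(R).
\end{equation*}
\end{theorem}

\section{Deterministic Codes for Arbitrary Interference}
\label{sec:codes}

A dither makes it unlikely that the interference lies unusually near a codeword of a wrong message. Without dither this event must be tolerated. We can, however, ensure that only a few codewords are ever that near.

\subsection{The Ensemble and Its Decoder}

In this section $L\ge1$ is a design parameter, $K=L-1$ and $r=Le^{-R}$. As in \cite{Costa,ESZ}, message $m$ is represented by a set of points $\cC_m\subset\RR^n$. Up to a negligible rounding of $\bs$, the transmitter selects a point $\bs+L\bx\in\cC_m$ and sends $\bx$.

The decoder uses a radius $\omega\ge0$ and a \emph{tournament}, which specifies for each two points of different messages which one dominates the other. Given $\by$, a point $\bc$ \emph{defeats} $\bc'$ if
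\begin{equation*}
\max\{\|\by-\bc\|,\omega\}<\max\{\|\by-\bc'\|,\omega\},
\end{equation*}
or if both are within $\omega$ of $\by$ and $\bc$ dominates $\bc'$. The decoder outputs $m$ if some point of $\cC_m$ defeats every point of every other message. At most one message qualifies. For $\omega=0$ this is nearest-neighbor decoding.

Write the points of the wrong messages as $\bs+\bu$, and call the offsets $\bu$ \emph{rivals}. Fix $\epsilon>0$. A rival is \emph{close} if $\|\bu\|<re^{-2\epsilon}$, and \emph{far} otherwise. A finite set $\cU$ of rivals is \emph{regular} if it has at most $\sqrt n$ close elements and
\begin{equation}\label{eq:regular}
\sum_{\bu\in\cU\ \mathrm{far}}\|\bu\|^{1-n}\le e^{3n\epsilon}r^{1-n}.
\end{equation}

The transmitter will select a point that dominates all close rivals. Let $d=\|\bz-K\bx\|$ be the distance from $\by$ to this point. It then defeats every rival in $\cU$ unless one of two events occurs:
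\begin{align*}
\text{far error:}&\quad \|\bx+\bz-\bu\|\le\max\{d,\omega\}\ \text{ for some far }\bu\in\cU;\\
\text{close error:}&\quad d>\omega\ \text{ and }\ \|\bx+\bz-\bu\|\le d\ \text{ for some close }\bu\in\cU.
\end{align*}
Let $p(\bx,\cU)$ be the probability, over $\bz$, of their union.

\begin{lemma}\label{lem:code}
Fix $F>0$. Suppose that for all large $n$ and every regular $\cU$, the bound $p(\bx,\cU)\le e^{-nF}$ holds on at least half of the ball $\|\bx\|\le1-1/n$, by volume. Then for all large $n$ there is a deterministic $(n,R)$ code whose error probability is at most $2e^{-nF}$ for every message and every interference.
\end{lemma}

The proof is in Appendix~\ref{app:code}. From now on $\cU$ is regular and $\bx$ is uniform on this ball. By Markov's inequality it suffices to bound the average of $p(\bx,\cU)$, and we may first discard a set of $\bx$ of vanishing probability.

\subsection{Errors Due to Far Rivals}

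We need one geometric fact. For a uniformly oriented line through the origin,
\begin{equation}\label{eq:line}
\pr(\text{the line passes within $h$ of }\bu)\le(h/\|\bu\|)^{n-1}.
\end{equation}
Indeed, the sine $\sigma$ of the angle between the line and $\bu$ has density proportional to $\sigma^{n-2}(1-\sigma^2)^{-1/2}$ on $[0,1]$, and the second factor is increasing.

Given $d$ and $\|\bx+\bz\|$, the direction of $\bx+\bz$ is uniform. So \eqref{eq:regular} and \eqref{eq:line} give
\begin{equation}\label{eq:far}
\pr(\text{far error})\le\E\min\Bigl\{1,\ e^{3n\epsilon}\bigl(\max\{d,\omega\}/r\bigr)^{n-1}\Bigr\}.
\end{equation}

For the rest of this section take $\omega=0$ and
\begin{equation}\label{eq:K}
K=K(R)=\begin{cases}
(1-\sqrt q)/(2\sqrt q),& R\le R_x,\\
(1-\qc)/(2\qc),& R_x\le R\le\Rcrit,\\
(1-q)/(q(1+\lambda)),& R\ge\Rcrit.
\end{cases}
\end{equation}
We show that far errors have exponent at least $\ESh(R)-O(\epsilon)$.

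For $R\ge\Rcrit$ the scaling is that of \cite{LMK,SEW}. Use $\min\{1,t\}\le t^\lambda$ in \eqref{eq:far}, and then $\log t\le t-1$. By \eqref{eq:lambda} and \eqref{eq:L}, we have $1/(\gamma r^2)=q/(1+\lambda q)$ and $K^2/r^2=(1-q)/(1+\lambda q)^2$. A Gaussian integral then gives
\begin{align*}
\E(d/r)^{n\lambda}&\le\E\exp\Bigl[\frac{n\lambda}2\Bigl(\frac{d^2}{r^2}-1\Bigr)\Bigr]\\
&\le(1+\lambda q)^{n/2}\exp\Bigl[\frac{n\lambda}2\Bigl(\frac{1-q}{1+\lambda q}-1\Bigr)\Bigr]=e^{-n\Esp(R)}.
\end{align*}
By Jensen's inequality, the same exponent holds with the power $n-1$ in place of $n$. For $R_x\le R\le\Rcrit$ we use the same computation at $\Rcrit$, where $\lambda=1$. The larger value of $r$ adds $\Rcrit-R$ to the exponent, as required.

For $R\le R_x$ we expurgate the choice of $\bx$. Let $\bw=\bu-L\bx$. The signed distance from $\bx$ to the hyperplane bisecting $L\bx$ and $\bu$ is the \emph{margin}
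\begin{equation}\label{eq:margin}
t(\bu)=\frac{\|\bw\|}2+K\frac{\langle\bx,\bw\rangle}{\|\bw\|}.
\end{equation}
A rival with margin $t>0$ causes an error with probability at most $e^{-n\gamma t^2/2}$. If $t(\bu)\le t$, and $\xi$ is the absolute cosine of the angle between $\bx$ and $\bw$, then $\|\bw\|\le2(t+K\xi)$. So $\bu$ lies within
\begin{equation*}
H(t)=\max_{0\le\xi\le1}2(t+K\xi)\sqrt{1-\xi^2}
\end{equation*}
of the line through $\bx$.

Put $t_0=\sqrt{(1-\sqrt q)/2}$. The logarithm of the function being maximized is jointly concave in $(t,\xi)$. At $(t_0,t_0)$ it equals $\log r$, and its $\xi$-derivative vanishes because $K/L=t_0^2/(1-t_0^2)$. Its tangent plane gives the first of the inequalities
\begin{equation}\label{eq:tangent}
\log\frac{H(t)}r\le\frac{t-t_0}{Lt_0}\quad(t>0),\qquad\qquad \gamma Lt_0^2\ge1.
\end{equation}
The second is equivalent to $R\le R_x$.

By \eqref{eq:regular} and \eqref{eq:line}, the expected number of far rivals with margin at most $t$ is at most
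\begin{equation*}
\nu(t)=\exp\bigl[3n\epsilon+(n-1)(t-t_0)/(Lt_0)\bigr].
\end{equation*}
At $t_1=t_0(1-4\epsilon L)$ this tends to zero, so we discard every $\bx$ that has a far rival with margin at most $t_1$. On the remaining set, the union bound and \eqref{eq:tangent} bound the average probability of a far error by
\begin{equation}\label{eq:expurg}
\int_{t_1}^\infty n\gamma t\,e^{-n\gamma t^2/2}\,\nu(t)\,dt\le\exp\bigl[-n\bigl(\gamma t_0^2/2-O(\epsilon)\bigr)\bigr].
\end{equation}
Finally, $\gamma t_0^2/2=\ESh(R)$.

\subsection{Errors Due to Close Rivals}

There are at most $\sqrt n$ close rivals, and their norms are bounded. With probability tending to one, $\|\bx\|\ge1-n^{-1/4}$ and $|\langle\bx,\bu\rangle|\le n^{-1/4}$ for all of them. In that case $\langle\bx,\bw\rangle=-L+o(1)$ and $\|\bw\|\ge L-o(1)$, so
\begin{equation}\label{eq:close}
t(\bu)=\frac{\|\bw\|}2-\frac{KL}{\|\bw\|}+o(1)\ge\frac{1-K}2-o(1).
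\end{equation}
If $K<1$, close errors therefore have exponent at least $\gamma(1-K)^2/8$. Appendix~\ref{app:ineq} shows that
\begin{equation}\label{eq:ineq}
\frac\gamma8\,[1-K(R)]_+^2\ge\ESh(R)\qquad\text{for }\log\tfrac32\le R<C.
\end{equation}
Applying Lemma~\ref{lem:code} and letting $\epsilon\to0$, we obtain the following.

\begin{theorem}\label{thm:ach}
For every SNR and $0<R<C$,
\begin{equation*}
\Edet(R)\ge\min\Bigl\{\ESh(R),\ \frac\gamma8\,[1-K(R)]_+^2\Bigr\}.
\end{equation*}
In particular, $\Edet(R)\ge\ESh(R)$ for $\log\frac32\le R<C$. If also $R\ge\Rcrit$, then $\Edet(R)=\Esp(R)$.
\end{theorem}

For $\gamma>3\sqrt5$ the range $R\ge\log\frac32$ includes rates below $R_x$. At these rates the codes attain Shannon's expurgated exponent, which the dithered mod-$\Lambda$ bound of \cite{SEW} does not reach.

\section{The Error Exponent at Low SNR and Low Rates}
\label{sec:low}

Write $\Gamma=\gamma/2$ for the wideband capacity. We begin with an explicit converse, in which the interference is one of the code's own transmissions. For later use we allow any number of dimensions, each with noise variance $1/(n\gamma)$. We also allow the encoder and decoder to share a uniform key with $J$ values. The error probability is then averaged over the key before the supremum over $\bs$ is taken.

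\begin{lemma}\label{lem:rewrite}
Suppose that codes with $\lceil e^{nR}\rceil$ messages and $J=\lceil e^{n\kappa}\rceil$ keys attain the exponent $E$ uniformly over $\|\bs\|\le1$, where $R>0$ and $\kappa\ge0$. Then
\begin{equation*}
E\le\kappa+\frac{[\Gamma-R-\kappa]_+^2}{4\Gamma}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume $E>\kappa$. Let $p$ be the worst-case error probability. For $\bs=\bzero$, some key and some message $m_0$ have error probability at most $p$. Fix this key, and let $\bs^*=\bx_{m_0}(\bzero)$. Put
\begin{equation*}
f_m=\pr(\bs^*+\bz\in\cD_m),\qquad e_m=\pr(\bs^*+\bx_m(\bs^*)+\bz\notin\cD_m).
\end{equation*}
Then $\sum_{m\ne m_0}f_m\le p$ and $\sum_me_m\le MJp$. So some $m\ne m_0$ has $f_m/p+e_m/(MJp)\le2/(M-1)$.

The region $\cD_m$ tests between two Gaussian laws whose means are at most $1$ apart. With $Q$ the Gaussian tail function, the Neyman--Pearson lemma gives
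\begin{equation*}
Q^{-1}\Bigl(\frac{2p}{M-1}\Bigr)+Q^{-1}(4Jp)\le\sqrt{n\gamma}.
\end{equation*}
In the limit, $\sqrt{R+E}+\sqrt{E-\kappa}\le\sqrt\Gamma$. This forces $R+\kappa<\Gamma$, and solving for $E$ gives the claim.
\end{IEEEproof}

At low SNR we have $K(R)>1$, and Theorem~\ref{thm:ach} gives nothing. This is where the tournament is needed. Let $0<R<C$ and take
\begin{equation*}
t=\frac{\Gamma-R}{2\Gamma},\qquad K=\frac1{(1-t)\gamma},\qquad \omega=K+\frac{1-t}2+t=L-\frac{1-t}2.
\end{equation*}
The distance $d$ is a $1$-Lipschitz function of $\bz$, with mean at most $\sqrt{K^2+1/\gamma}\le\omega-t$. Gaussian concentration gives $\pr(d>\omega)\le e^{-n\Gamma t^2}$. When $d\le\omega$ no close error is possible. By \eqref{eq:far}, the average of $p(\bx,\cU)$ is thus at most
\begin{equation*}
2e^{-n\Gamma t^2}+e^{3n\epsilon}(\omega/r)^{n-1}.
\end{equation*}
Since $\Gamma(1-t)^2-R=\Gamma t^2$,
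\begin{equation*}
\log\frac r\omega\ge\frac{1-t}{2L}-R=\frac{\Gamma(1-t)^2}{1+(1-t)\gamma}-R\ge\Gamma t^2-\frac{\gamma^2}2.
\end{equation*}
Lemma~\ref{lem:code} gives $\Edet(R)\ge\Gamma t^2-\gamma^2/2$.

For rates near zero take instead $K=\omega=0$ and $t_0=e^{-R}/2$. Then $H(t)=2t$, so \eqref{eq:tangent} holds whenever $\gamma\ge4e^{2R}$. In that case \eqref{eq:expurg} and \eqref{eq:close} give the exponent $\gamma e^{-2R}/8$, which is Poltyrev's expurgated exponent \cite{Poltyrev}. For general $\gamma$, put all the energy into a small fraction $\eta$ of the coordinates, where the SNR becomes $\gamma/\eta$. This yields the exponent $\gamma e^{-2R}/8$ at all rates below $\eta R$. Combining these bounds with Lemma~\ref{lem:rewrite} for $\kappa=0$ gives our next result.

\begin{theorem}\label{thm:wide}
For every SNR and $0<R<C$,
\begin{equation*}
\frac{(\Gamma-R)^2}{4\Gamma}-\frac{\gamma^2}2\le\Edet(R)\le\frac{(\Gamma-R)^2}{4\Gamma}.
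\end{equation*}
Hence $\Edet(\xi C)/C\to(1-\xi)^2/4$ as $\SNR\to0$, for every $0<\xi<1$. Moreover, $\lim_{R\to0}\Edet(R)=\SNR/8$ at every SNR.
\end{theorem}

The zero-rate exponent of the clean channel is $\SNR/4$, so the loss there is exactly a factor of two. We can now identify the threshold.

\begin{theorem}\label{thm:threshold}
If $\SNR\le1$, then $\Edet(R)<\EA(R)$ for every $0<R<C$. If $\SNR>1$, there is an $R_0<C$ such that $\Edet(R)=\EA(R)$ for $R_0\le R<C$.
\end{theorem}

\begin{IEEEproof}
Let $\gamma\le1$. Then $C\le\frac12\log2$, and Theorem~\ref{thm:loss} covers $R\ge\Rcrit$. For $R<\Rcrit$, note that $\qc<1/4$ and $\Gamma=2\qc/(1-\qc^2)$. From $\Rcrit\le\qc/(2(1-\qc))$ we get $\Rcrit/\Gamma\le(1+\qc)/4\le5/16$. Theorem~\ref{thm:wide} then gives
\begin{equation*}
\Edet(R)+R\le\frac{(\Gamma+R)^2}{4\Gamma}\le\frac{441}{1024}\,\Gamma.
\end{equation*}
The straight-line part of $\ESh$ is the random coding bound, which is valid for all $R\le\Rcrit$ \cite{Gallager}. Since $R_x\ge\qc^2/2$,
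\begin{equation*}
\EA(R)+R\ge\frac{\qc}{1+\qc}+\frac{\qc^2}2=\Bigl(\frac12-\frac{\qc+\qc^3}4\Bigr)\Gamma\ge\frac{444}{1024}\,\Gamma.
\end{equation*}

Now let $\gamma>1$. As $R\to C$ we have $K(R)\to1/\gamma<1$ and $\Esp(R)\to0$. So the minimum in Theorem~\ref{thm:ach} equals $\Esp(R)=\EA(R)$ for all $R$ near $C$.
\end{IEEEproof}

\section{Error Exponents with a Limited Dither}
\label{sec:key}

Fixing the key of a code with $J$ keys gives a deterministic code whose error probability is at most $J$ times larger. Each loss found above therefore persists unless the dither takes exponentially many values. With unlimited bandwidth we can say exactly how many are needed.

In this section $n$ is the duration of transmission. A code may use any finite number of dimensions, each with noise variance $1/(2n\Gamma)$, and $\|\bx\|\le1$ as before.

\begin{prop}[\cite{Wyner,Gallager}]\label{prop:inf}
Without interference, the error exponent of this channel is $E_\infty(R)=\Gamma/2-R$ for $0<R\le\Gamma/4$ and $E_\infty(R)=(\sqrt\Gamma-\sqrt R)^2$ for $\Gamma/4\le R<\Gamma$. It is attained by orthogonal signals with maximum likelihood decoding.
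\end{prop}

Fix $1\le A<\infty$. Let $E(R,\kappa)$ be the best exponent of codes with $\lceil e^{n\kappa}\rceil$ equally likely keys, against the worst interference with $\|\bs\|\le A$.

\begin{theorem}\label{thm:key}
For $1\le A<\infty$, $0<R<\Gamma$ and $\kappa\ge0$,
\begin{equation*}
E(R,\kappa)=\min\Bigl\{E_\infty(R),\ \kappa+\frac{[\Gamma-R-\kappa]_+^2}{4\Gamma}\Bigr\}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Proposition~\ref{prop:inf}, applied to $\bs=\bzero$ and the best key, and from Lemma~\ref{lem:rewrite}.

For the lower bound fix a small $\delta>0$ and let $k=\lfloor A^2/\delta^2\rfloor$. For large enough $B$ there is a tournament on $B$ labels in which every set of at most $k$ labels is dominated by some further label \cite{Erdos}. Assign an orthonormal signal to each triple consisting of a key, a message and a label. Call a signal \emph{close} if the coordinate of $\bs$ along it exceeds $\delta$ in absolute value. At most $k$ signals are close.

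The transmitter chooses a label that dominates the labels of all close signals, and sends the corresponding signal for its key and message. This signal is not close. Put
\begin{equation*}
\vartheta=\min\Bigl\{1,\frac{\Gamma+R+\kappa}{2\Gamma}\Bigr\}.
\end{equation*}
The receiver gives each signal $i$ of its key the score $\min\{y_i,\vartheta\}$, where $y_i$ is the coordinate of $\by$ along that signal. A higher score defeats a lower one, and ties at $\vartheta$ between different labels are decided by the tournament. The receiver outputs a message if one of its signals defeats all signals of the other messages.

Let $y_0$ be the coordinate along the transmitted signal. Let $y_*$ be the largest coordinate among the competing signals that are not close. An error requires one of three events.
\begin{enumerate}
\item $y_*\ge y_0$. This implies a maximum likelihood error among at most $MB$ orthogonal signals of amplitude $1-2\delta$. Its exponent is at least $E_\infty(R)$ in the limit $\delta\to0$.
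\item $y_*\ge\vartheta$. By the union bound, its exponent is at least $\Gamma(\vartheta-\delta)^2-R$.
\item The key has a close signal, and $y_0<\vartheta$. At most $k$ keys have close signals, so its exponent is at least $\kappa+\Gamma[1-\vartheta-\delta]_+^2$.
\end{enumerate}
Let $\delta\to0$. If $R+\kappa<\Gamma$, the last two bounds both tend to $\kappa+(\Gamma-R-\kappa)^2/(4\Gamma)$. Otherwise both limits are at least $\Gamma-R\ge E_\infty(R)$.
\end{IEEEproof}

The least key rate that restores the clean exponent is therefore
\begin{equation*}
\kappa^*(R)=E_\infty(R)-\Bigl(\sqrt\Gamma-\sqrt{R+E_\infty(R)}\Bigr)^2.
\end{equation*}
It is positive at every rate below capacity, and equals $(\sqrt2-1)\Gamma-R$ for $R\le\Gamma/4$.

\section{Conclusion}

Against worst-case interference, shared randomness is necessary for attaining the AWGN exponent at every rate when $\SNR\le1$, and is unnecessary near capacity when $\SNR>1$. The tangent sphere that explains the mod-$\Lambda$ exponent also explains this threshold.

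Two questions remain. We have not located the transition exactly between $1/2$ and $\log_2(3/2)$ bit. Also, Theorem~\ref{thm:loss} shows that there is a loss without giving its size, and the loss is determined here only at zero rate and in the wideband limit. Our codes are not Voronoi lattice codes, and we make no claim about the conjecture in \cite{SEW} on the dithered mod-$\Lambda$ channel at low rates.

\appendices

\section{Proof of Lemma~\ref{lem:code}}
\label{app:code}

Let $W$ be the volume of a ball of radius $L$, and let $N=\lceil e^{n\epsilon}n^n/W\rceil$. For each message draw $N$ independent uniform points on the torus $\RR^n/n\mathbb{Z}^n$, and let $\cC_m$ consist of all their translates by $n\mathbb{Z}^n$. Orient each pair of torus points by an independent fair coin. This defines the tournament.

Fix $m$ and a point $\bs$ of the grid $n^{-2}\mathbb{Z}^n$. Let $\cU$ be the set of rivals of norm at most $n/3$. Put $\ell_j=re^{-2\epsilon}e^{j/n}$ for $j=0,1,\dots$, stopping at the first value that is at least $n/3$. There are $O(n\log n)$ such radii, all less than $n/2$.

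The number of rivals of norm at most $\ell_j$ is binomial, with mean at most $4e^{j-n\epsilon}$. A binomial variable with mean $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. So for large $n$, each count is at most $\sqrt n\,e^j$, except with probability $e^{-\epsilon n^{3/2}}$. When all these bounds hold, there are at most $\sqrt n$ close rivals and
\begin{equation*}
\sum_{\bu\in\cU\ \mathrm{far}}\|\bu\|^{1-n}\le\sum_j\sqrt n\,e^{j+1}\ell_j^{1-n}=e\sqrt n\,e^{2n\epsilon}r^{-n}\sum_j\ell_j.
\end{equation*}
Thus $\cU$ is regular for large $n$.

Condition on the points of the other messages, with $\cU$ regular. Call a torus point of message $m$ \emph{usable} if it dominates all close rivals and has a translate $\bs+L\bx$ with $\|\bx\|\le1-1/n$ and $p(\bx,\cU)\le e^{-nF}$. The $N$ points are usable independently. Since $(1-1/n)^n\ge1/4$, each is usable with probability at least $2^{-\sqrt n}W/(8n^n)$. The probability that none is usable is at most $\exp(-e^{n\epsilon}2^{-\sqrt n}/8)$.

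Modulo the period there are $Mn^{3n}$ pairs $(m,\bs)$. By the union bound, some realization has a usable point for every pair. Fix such a realization.

Given an arbitrary interference $\bs'$, the transmitter takes a nearest grid point $\bs$ and a usable point $\bs+L\bx$, and sends $\bx+\bs-\bs'$. This has norm at most one, because $\|\bs-\bs'\|\le1/n$. The received vector is $\bs+\bx+\bz$. The selected point defeats all rivals in $\cU$ except with probability at most $e^{-nF}$. For large $n$ it defeats all other rivals unless $\|\bz\|\ge n/8$, and this event has superexponentially small probability.\hfill$\blacksquare$

\section{Derivation of \eqref{eq:ineq}}
\label{app:ineq}

The condition $R\ge\log\frac32$ means that $q\ge5/9$.

Suppose first that $R\ge\Rcrit$, so that $0<\lambda\le1$ and $K<1$. By \eqref{eq:lambda} and \eqref{eq:K},
\begin{equation*}
2(1+\lambda q)\,\frac\gamma8(1-K)^2=\frac{(2q-1+\lambda q)^2}{4q(1-q)}\ge\frac{\lambda^2(3q-1)^2}{4q(1-q)}.
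\end{equation*}
By \eqref{eq:esp} and the inequality $(1+x)\log(1+x)\ge x+x^2/2-x^3/6$ for $x\ge0$,
\begin{equation*}
2(1+\lambda q)\Esp(R)\le\lambda^2q\,(1-q/2+q^2/6).
\end{equation*}
It thus suffices that
\begin{equation*}
(3-1/q)^2\ge4(1-q)(1-q/2+q^2/6).
\end{equation*}
On $[5/9,1)$ the left side increases and the right side decreases. At $q=5/9$ the left side is $1.44$ and the right side is less than $1.38$.

Suppose next that $R_x\le R<\Rcrit$, so that $\qc>5/9$. It suffices that $G(\qc)\ge0$, where
\begin{equation*}
G(x)=\frac{(3x-1)^2}{8x(1-x^2)}-\frac x{1+x}+\frac12\log(1-x^2)+\log\frac32.
\end{equation*}
The first case with $\lambda=1$ and $q=5/9$ shows that $G(5/9)\ge0$. Furthermore,
\begin{equation*}
G'(x)=\frac{x^2(2-x)^2+8x^5-1}{8x^2(1-x^2)^2}.
\end{equation*}
The numerator increases on $[5/9,1)$ and exceeds $0.06$ at $5/9$. Hence $G$ is increasing there.

Finally, suppose that $R<R_x$. Then $t_0^2=(1-\sqrt q)/2<0.13$ and $K=t_0^2/(1-2t_0^2)<0.18$. So $(1-K)/2>0.41>t_0$, and \eqref{eq:ineq} follows because $\ESh(R)=\gamma t_0^2/2$.\hfill$\blacksquare$

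\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

\bibitem{Costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp.~439--441, 1983.

\bibitem{ESZ} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~3820--3833, 2005.

\bibitem{EZ} U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\SNR)$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~2293--2314, 2004.

\bibitem{LMK} T.~Liu, P.~Moulin, and R.~Koetter, ``On error exponents of modulo lattice additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~454--471, 2006.

\bibitem{SEW} C.~H. Swannack, U.~Erez, and G.~W. Wornell, ``Geometric relationships between Gaussian and modulo-lattice error exponents,'' arXiv:1308.1609, 2013.

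\bibitem{Scarlett} J.~Scarlett, ``On the dispersions of the Gel'fand--Pinsker channel and dirty paper coding,'' arXiv:1309.6200, 2013.

\bibitem{TM} R.~Tamir and N.~Merhav, ``Error exponents of the dirty-paper and Gel'fand--Pinsker channels,'' arXiv:2205.07140, 2022.

\bibitem{Forney} G.~D. Forney, Jr., ``On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener,'' arXiv:cs/0409053, 2004.

\bibitem{DZB} N.~di~Pietro, G.~Z\'emor, and J.~J. Boutros, ``LDA lattices without dithering achieve capacity on the Gaussian channel,'' arXiv:1603.02863, 2016.

\bibitem{CDL} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688, 2017.

\bibitem{Ahlswede} R.~Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, pp.~621--629, 1986.

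\bibitem{Ericson} T.~Ericson, ``Exponential error bounds for random codes in the arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, pp.~42--48, 1985.

\bibitem{HT} B.~L. Hughes and T.~G. Thomas, ``On error exponents for arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~87--98, 1996.

\bibitem{Feinstein} A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, pp.~2--22, 1954.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~1261--1282, 2005.

\bibitem{Maurey} B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, pp.~188--197, 1991.

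\bibitem{BSPS} R.~Bustin, R.~F. Schaefer, H.~V. Poor, and S.~Shamai, ``On MMSE properties of codes for the Gaussian broadcast and wiretap channels,'' arXiv:1501.05994, 2015.

\bibitem{Poltyrev} G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, pp.~409--417, 1994.

\bibitem{Wyner} A.~D. Wyner, ``On the probability of error for communication in white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, pp.~86--90, 1967.

\bibitem{Erdos} P.~Erd\H{o}s, ``On a problem in graph theory,'' \emph{Math. Gazette}, vol.~47, pp.~220--223, 1963.

\end{thebibliography}

\end{document}
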